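\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{Polling in Noisy Population Protocols}\\
Exact Averaging under Persistent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider averaging by $n$ anonymous agents that meet in uniformly random pairs, share no clock, and receive each message with an independent additive error from one fixed law. For centred errors of finite positive variance, G\k asieniec, Kuszner, Spirakis and Stachowiak showed that locally cooled averaging converges to a random common value, with root-mean-square error of order at best $T^{-1/2}$ at parallel time $T$.

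First, we give a randomised protocol with one-bit messages and unbounded local memory that converges with probability 1 to the \emph{exact} initial average under \emph{every} error law. It knows neither $n$ nor the law. When both are fixed, its error is eventually at most $\exp(-cT/\ln^7T)$. For bounded inputs and a fixed law, it reaches and keeps accuracy $\varepsilon\le1/8$ with high probability in time $O(W\ln^{10}(nW))$, where $W=1+\min\{1/(n\varepsilon^2),\,n\ln(1/\varepsilon)\}$. Second, if agents may send only their labels and the errors are centred with finite variance, the exact average is still attainable, at rate $T^{-1/2}\ln^7T$ for fixed $n$. For Gaussian errors this exponent $1/2$ is optimal. Third, for Gaussian errors of variance $\sigma^2\ge1$ and messages in $[0,1]$, every protocol needs time $\Omega(\sigma^2W/\ln^4n)$, even when both participants in an interaction receive a message. In that setting the first protocol is optimal up to a factor polylogarithmic in $n\sigma W$.
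\end{abstract}

\section{Introduction}

In a population protocol, anonymous agents compute through pairwise encounters that they do not control \cite{AADFP}. At each step a scheduler draws an ordered pair, the \emph{initiator} and the \emph{responder}, uniformly from a population of size $n$. After $t$ steps the \emph{parallel time} is $T=t/n$. As in \cite{GKSS}, we allow real registers and unbounded local counters. Our protocols use no identifiers, no common clock and no estimate of $n$.

\subsection{Noisy averaging and the limits of cooling}

In the averaging problem each agent has a real input and maintains a label that should approach the mean of the inputs. Mallmann-Trenn, Maus and Pajak \cite{MMP} showed that, under message noise, plain pairwise averaging keeps the labels clustered while their mean wanders off. On fixed networks, such drift is classically controlled by decreasing gains \cite{KM,RW}.

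G\k asieniec, Kuszner, Spirakis and Stachowiak \cite{GKSS} brought this remedy to population protocols. An agent that has interacted $k$ times uses the gain $(k+1)^{-p}$, with $1/2<p\le1$. Their Theorem~3.1 states that, for centred finite-variance errors, all labels converge with probability 1 to a common random value. Their Theorem~3.3 shows that, for positive variance, the root-mean-square (RMS) distance of the population mean from that value has order $T^{1/2-p}$.

These theorems have four limitations. The limit need not be the average. The rate is polynomial. The errors must be centred and square integrable. The estimates are asymptotic for a fixed population. Persistent bias, finite-time bounds and uniformity in $n$ are among the open directions in \cite{GKSS}. We remove all four limitations for the same task, scheduler and additive channel. We do so with a new protocol, which uses more memory and private coins and sends bits instead of labels.

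\subsection{Coding and information spreading under noise}

Carli, Como, Frasca and Garin \cite{CCFG} use coding to average in time polylogarithmic in the precision on fixed synchronous erasure networks. There a node can send a whole codeword to the same neighbours. In a population protocol, successive symbols come from different unidentified senders whose counters disagree.

Noisy anonymous communication has mainly been studied for binary tasks \cite{FHK,BFKN,CGN,DKNV}. Boczkowski, Feinerman, Korman and Natale \cite{BFKN} prove that spreading a bit from $s$ sources takes $\Omega(n/s^2)$ rounds under constant noise in the one-way PULL model. Nearly matching protocols appear in \cite{CGN,DKNV}. With $s=\varepsilon n$, this is the term $1/(n\varepsilon^2)$ in our bounds. That lower bound does not cover two-way interactions, in which the observations of the two partners are correlated. The interaction pattern matters: in the noisy PUSH model a bit spreads in logarithmic time \cite{FHK}.

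Several of our ingredients are borrowed. We use a shrinking quantisation scale \cite{CBZ}, a quantised update that preserves the mean \cite{FCFZ}, and transmission modulo a small range \cite{LD}. We also use stronger protection of more significant digits \cite{CCFG}, padding between phases \cite{FHK}, and cancellation of a background signal \cite{DKNV}. Averaging clock offsets and rounding to a nearby fraction are standard devices. The lower bound adapts the privacy-blanket decomposition \cite{BBGN} and the recursive counting of linear extensions of trees \cite{Atk}.

\subsection{Contributions}

For $0<\varepsilon\le1/8$, put
\begin{equation}\label{eq:W}
 W=W(n,\varepsilon)=1+\min\Bigl\{\frac1{n\varepsilon^2},\ n\ln\frac1\varepsilon\Bigr\}.
\end{equation}
\begin{enumerate}
\item \textbf{Exact averaging with one-bit messages (Section~\ref{sec:bits}).}
A single randomised protocol converges to the exact average for all real inputs and every law of the independent errors. For fixed $n$ and a fixed law, its error is eventually at most $\exp(-cT/\ln^7T)$ with probability 1 (Theorem~\ref{thm:main}). For bounded inputs it satisfies a finite-time bound that is uniform in $n$ and explicit in the law (Theorem~\ref{thm:rate}).

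\item \textbf{Exact averaging when messages are labels (Section~\ref{sec:labels}).}
Under the noise assumptions of \cite{GKSS}, and with labels as the only messages, a deterministic protocol converges to the exact average at rate $T^{-1/2}\ln^7T$ for fixed $n$ (Theorem~\ref{thm:labels}). For Gaussian errors, no such protocol has a better exponent (Observation~\ref{obs:labels}).

\item \textbf{A lower bound for two-way interactions (Section~\ref{sec:lower}).}
For Gaussian errors of variance $\sigma^2\ge1$ and messages in $[0,1]$, accuracy $\varepsilon$ requires time $\Omega(\sigma^2W/\ln^4n)$ in the absence of a global clock (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Organisation}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:bits}--\ref{sec:lower} present the three contributions, and Section~\ref{sec:conclusion} lists open problems. Full proofs are in the appendices.

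\section{Model and probabilistic preliminaries}\label{sec:model}

There are $n\ge2$ agents. Agent $i$ has an input $a_i\in\R$ and, after $t$ interactions, a label $x_i(t)$, with $x_i(0)=a_i$. For a vector $v$, let $\bar v$ be its mean and $\bar v_{-i}$ the mean of the coordinates other than $i$. Its \emph{spread} is $\max_iv_i-\min_iv_i$. We write $\langle y\rangle_M$ for the projection of $y$ onto $[-M,M]$, and $\|y\|$ for the distance from $y$ to the nearest integer.

Ordered pairs of distinct agents are selected independently and uniformly. The two participants know their roles and simultaneously send one real number each. A message $v$ arrives as $v+\xi$. The errors $\xi$ have a common law $\nu$ and are independent of each other and of the schedule. A protocol is \emph{uniform} if its rules depend on neither $n$ nor $\nu$. Our protocols use only the message received by the initiator.

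\subsection{Readings, counters and slots}

Define the increasing function $\psi:\R\to(0,1)$ by
\[
 \psi(y)=\frac12+\frac{\operatorname{sgn}y}{2}\Bigl(1-\frac1{\ln(e+|y|)}\Bigr).
\]
An agent that receives $y$ takes $\psi(y)$ as its \emph{reading}. The reading of a bit $b$ has mean $\alpha+\theta b$, where
\[
 \alpha=\E\psi(\xi),\qquad \theta=\E[\psi(1+\xi)-\psi(\xi)]\in(0,1).
\]
Thus $\theta>0$ for every law $\nu$. The derivative $\psi'$ is even, and is decreasing and convex on $[0,\infty)$. Jensen's inequality gives $\theta\ge\E\psi'(1+|\xi|)\ge\psi'(1+\E|\xi|)$ when $\E|\xi|<\infty$. Hence
\begin{equation}\label{eq:theta}
 1/\theta\le2(4+\sigma)\ln^2(4+\sigma)\qquad\text{whenever }\E|\xi|\le\sigma.
\end{equation}

The counter $c_i(t)$ is the number of initiations by agent $i$. A \emph{slot of width $L$} occupies $3L$ consecutive values of an agent's counter. During the slot the agent \emph{displays} one bit, which it sends whenever it responds. It averages the readings from the middle $L$ of its $3L$ initiations to obtain its \emph{slot mean}. A slot is \emph{aligned} if, whenever an agent takes one of these readings, all agents are in that slot.

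\subsection{Stochastic tools}

We use two concentration bounds \cite{BLM}. Suppose that $F$ is a function of independent variables and that changing the $k$th changes $F$ by at most $d_k$. Let $X$ be binomial with mean $u$. Then, for $\ell>0$,
\begin{align}
 \Pp\Bigl(|F-\E F|>\bigl(\ell\textstyle\sum_kd_k^2\bigr)^{1/2}\Bigr)&\le2e^{-2\ell},\label{eq:mcd}\\
 \Pp\bigl(|X-u|>2\sqrt{u\ell}+2\ell\bigr)&\le2e^{-2\ell}.\label{eq:bern}
\end{align}
\emph{Divergence} means Kullback--Leibler divergence. It is jointly convex, obeys the chain rule and the data-processing inequality, and is at most the $\chi^2$-divergence \cite{CT}. By Pinsker's inequality, divergence at most $\kappa$ implies total variation distance at most $\sqrt{\kappa/2}$. By Fano's inequality, if each of $M$ laws with pairwise divergences at most $\kappa$ can be identified from one sample with probability at least $2/3$, then $\kappa\ge\frac23\ln M-\ln2$.

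\section{Exact averaging with one-bit messages}\label{sec:bits}

The mean of one binary digit of the inputs is a multiple of $1/n$. A sufficiently good estimate of it can therefore be rounded to its exact value. Our protocol does this digit by digit, while learning $n$ and correcting the drift of the counters.

\subsection{Protocol and convergence}

A quotient with a nonpositive denominator is taken to be zero in the rules below.

\paragraph{Polls.}
A \emph{poll} with integer budget $B$ estimates the mean $\bar b$ of bits $b_i$ held by the agents. Agent $i$ sets $w_i=b_i$ and performs rounds $r=1,\dots,\lfloor\sqrt B\rfloor$. Round $r$ has 19 slots of width $L_r=\lceil B/r^2\rceil$. At its start, put
\[
 q_r=\tfrac18(3/4)^{r-1},\qquad z_i=\lfloor w_i/q_r\rfloor.
\]
In two \emph{pilot} slots every agent displays first 0 and then 1, giving slot means $Y_i^-$ and $Y_i^+$. Then there is one slot for each residue $c$ modulo 17. In it, agent $i$ displays 1 exactly when $z_i\equiv c$, and obtains the slot mean $Y_{i,c}$. The round ends with
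\begin{equation}\label{eq:update}
 F_i=\sum_{u=-8}^{8}u\,Y_{i,z_i+u},\qquad
 w_i\leftarrow w_i+\frac{q_r}{2}\Bigl\langle\frac{F_i}{Y_i^+-Y_i^-}\Bigr\rangle_9.
\end{equation}
The agent's \emph{result} is its final $w_i$, projected onto $[0,1]$. A poll takes at most $114B\sum_rr^{-2}<188B$ initiations.

\paragraph{Blocks.}
A \emph{block} with budget $B$ consists of a beacon, a pause and a poll with budget $B$. The beacon takes $6B$ initiations. The agent displays 0 during its first half and 1 during its second half. Let $\Sigma_0,\Sigma_*,\Sigma_1$ be the sums of the agent's readings at offsets in $[B,2B)$, $[2B,4B)$ and $[4B,5B)$, respectively. The agent estimates how far it lags behind the others by
\begin{equation}\label{eq:lag}
 \hat\delta_i=\Bigl\langle B\,\frac{\Sigma_*-\Sigma_0-\Sigma_1}{\Sigma_1-\Sigma_0}\Bigr\rangle_B,
\end{equation}
and pauses for $B-\lfloor\hat\delta_i/2\rfloor$ initiations. A block takes at most $200B$ initiations. Outside beacons and polls an agent displays 0.

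\paragraph{Epochs.}
Epoch $m\ge1$ occupies the counter values $[E_{m-1},E_m)$, where $E_0=0$ and $E_m-E_{m-1}=800m2^m$. Put $K=2^m$ and $h_0=m^2(m+1)$. The agent runs blocks $h=1,\dots,K$, with budgets $B_h=\lceil K/h\rceil$, and idles for the rest of the epoch. The blocks fit because $\sum_h200B_h\le800mK$. They are used as follows.
\begin{enumerate}
\item The first $h_0$ blocks are \emph{size tests}. For each $j=2,\dots,m+2$, there are $m^2$ tests in which every agent polls a fresh private coin that equals 1 with probability $2^{-j}$. Agent $i$ lets $\hat n_i$ be the least $N\in\{1,\dots,K\}$ such that $\|N\hat f\|\le1/100$ for each of its test results $\hat f$, if such an $N$ exists.
\item Write $(\langle a_i\rangle_m+m)/(2m)=\sum_{d\ge1}2^{-d}b_{i,d}$ with $b_{i,d}\in\{0,1\}$. Block $h_0+d$ polls the bits $b_{i,d}$. Agent $i$ rounds its result to the nearest multiple of $1/\hat n_i$, or leaves it unchanged if $\hat n_i$ is undefined. Call this value $f_{i,d}$.
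\item At the end of the epoch, agent $i$ sets its label to the \emph{output}
\begin{equation}\label{eq:output}
 -m+2m\sum_{1\le d\le K-h_0}2^{-d}f_{i,d}.
\end{equation}
\end{enumerate}
In the first few epochs $h_0\ge K$ and the sum is empty. Every epoch starts afresh from the inputs, so a failed epoch does not affect later ones. An agent needs its counter and $O(m^3)$ registers in epoch $m$. We call this protocol \emph{Poll-Average}.

\begin{theorem}[Exact stabilisation with probability 1]\label{thm:main}
Fix $n\ge2$, real inputs and any law $\nu$ on $\R$. Under Poll-Average, every label converges to $\bar a$ with probability 1. More precisely, there is $c>0$, depending only on $n$ and $\nu$, such that with probability 1, for all sufficiently large $T=t/n$,
\[
 \max_i|x_i(t)-\bar a|\le\exp(-cT/\ln^7T).
\]
Moreover, $\E\max_i(x_i(t)-\bar a)^2=O(T^{-k})$ for every fixed $k$.
\end{theorem}

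The key estimate concerns a single epoch. For a confidence parameter $\lambda\ge1$, used only in the analysis, put
\[
 \ell=\lceil(\lambda+2)\ln(nK)\rceil,\qquad
 t_m=2nE_m,\qquad
 \rho=\frac{120}{\theta}\sqrt{\frac{\ell h_0}{nK}}.
\]
Note that $m+1\le\ell$, $h_0\le\ell^3$ and $800mK\le E_m\le1600mK$.

\begin{lemma}[One-epoch estimate]\label{lem:epoch}
There is $C=C(\lambda)$ with the following property. Suppose that $m\ge\max_i|a_i|$, that $D\ge1$ is an integer, and that
\begin{equation}\label{eq:cond1}
 K\ge C\theta^{-2}(h_0+D)\ell^6.
\end{equation}
With probability at least $1-(nK)^{-\lambda}$, all agents finish epoch $m$ by interaction $t_m$, and their outputs lie within $2m(2^{-D}+102\rho)$ of $\bar a$. The bound improves to $2m2^{-D}$ if, in addition,
\begin{equation}\label{eq:cond2}
 K\ge C\theta^{-2}n(h_0+D)\ell.
\end{equation}
\end{lemma}

Appendix~\ref{app:polls} shows that a poll pools the readings of the whole population, so that its error scales as $(nB)^{-1/2}$. Appendix~\ref{app:align} shows that the beacons keep the relevant slots aligned. Appendix~\ref{app:epoch} analyses the size tests and proves Lemma~\ref{lem:epoch} and Theorem~\ref{thm:main}.

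\subsection{Rates}

\begin{theorem}[Finite-time rate, uniform in the population size]\label{thm:rate}
For all $A,\lambda\ge1$ there is $C=C(A,\lambda)$ such that the following holds for every $n\ge2$, every law $\nu$, all inputs in $[-A,A]$ and every $0<\varepsilon\le1/8$. With probability at least $1-n^{-\lambda}$, Poll-Average satisfies
\[
 \max_i|x_i(t)-\bar a|\le\varepsilon
 \qquad\text{for all }t\text{ with }\quad \frac tn\ge C\,\frac{W}{\theta^2}\,\ln^{10}\frac{nW}{\theta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:epoch}. We have not optimised the powers of the logarithms. Both theorems use the channel only through independent readings in $[0,1]$ with mean $\alpha+\theta b$ and $\theta>0$. They therefore also cover independent bit flips of probability below $1/2$, and independent packet loss of probability below 1 if a lost message is read as 0.

\section{Exact averaging when messages are labels}\label{sec:labels}

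In the cooled protocol of \cite{GKSS}, an agent sends nothing but its label. The exact average can be reached under this restriction too, by encoding bits in vanishing perturbations of the labels.

\begin{theorem}[Exact stabilisation with label messages]\label{thm:labels}
There is a deterministic uniform protocol, using a counter and $O(1)$ real registers per agent, in which every message is the sender's current label and the following holds. For every fixed $n\ge2$, all real inputs and every centred finite-variance law $\nu$,
\[
 \max_i|x_i(t)-\bar a|=O(T^{-1/2}\ln^7T)\qquad\text{with probability 1}.
\]
\end{theorem}

\begin{observation}[Label messages cannot give a better exponent]\label{obs:labels}
Fix $n\ge2$, $\nu=N(0,\sigma^2)$ with $\sigma>0$, and $\zeta>1/2$. No protocol whose messages are its labels achieves $\max_i|x_i(t)-\bar a|=O(T^{-\zeta})$ with probability 1 for every input in $[0,1]^n$.
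\end{observation}

Both proofs are in Appendix~\ref{app:labels}. In particular, the rate in Theorem~\ref{thm:main} cannot be reached without separating messages from labels.

\section{A lower bound for two-way interactions}\label{sec:lower}

We now allow arbitrary protocols. Agents may have identities, unbounded memory, shared randomness and knowledge of $n$, $\sigma$ and $\varepsilon$. An agent's message and label may be any measurable functions of its identity, its input, the random bits, its roles so far and the values it has already received. There is no global clock. Messages must lie in $[0,1]$; without an amplitude bound, amplification would suppress the noise.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$, $0<\varepsilon\le1/8$ and $\nu=N(0,\sigma^2)$ with $\sigma\ge1$. Suppose that such a protocol satisfies $\Pp(|x_i(t)-\bar a|\le\varepsilon)\ge2/3$ at a fixed time $t$, for every agent $i$ and every input in $[0,1]^n$. Then $t/n\ge c\,\sigma^2W/\ln^4n$, where $c>0$ is an absolute constant.
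\end{theorem}

\begin{lemma}[Influence of one input]\label{lem:influence}
For such a protocol and noise law, changing the input of one agent changes the law of any other agent's label at time $t$ by divergence at most
\[
 \kappa=C\,\frac{(1+T)\ln^3n}{\sigma^2n},
\]
where $C$ is an absolute constant.
\end{lemma}

The proofs are in Appendix~\ref{app:lower}. We rearrange the schedule into $O((1+T)\ln^3n)$ conditionally uniform matchings on average, and show that one message is hidden within each large matching.

By \eqref{eq:theta}, Theorem~\ref{thm:rate} gives time $O(\sigma^2W\ln^{14}(n\sigma W))$ in this setting. The optimal time is thus $\sigma^2W$ up to a factor polylogarithmic in $n\sigma W$. For fixed $n$ it is $\ln(1/\varepsilon)$ up to powers of $\ln\ln(1/\varepsilon)$.

\section{Conclusion and open directions}\label{sec:conclusion}

Independent errors from a fixed law do not prevent anonymous agents without a common clock from converging to their exact average. For Gaussian errors, the best exponent is $1/2$ when labels are the only messages, whereas one-bit signals give nearly exponential convergence.

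We have not closed the polylogarithmic gap between Theorems~\ref{thm:rate} and~\ref{thm:lower}. In particular, we do not know whether a uniform protocol attains error $e^{-cT}$ for fixed $n$. Other questions concern pair-dependent error laws, recovery from corrupted counters, and whether the two-way lower bound survives a global clock.

\appendix

\section{Accuracy of polls}\label{app:polls}

\subsection{Deterministic contraction}

Call a round \emph{$\eta$-accurate} if for each agent $i$ there is a number $\alpha_i$ with the following property. Each of the agent's 19 slot means lies within $\theta\eta$ of $\alpha_i$ plus $\theta$ times the mean of the other agents' bits for that slot.

\begin{lemma}[Contraction]\label{lem:round}
Suppose that the first $k$ rounds of a poll are $\eta$-accurate, with $\eta\le1/100$. Then the projection in \eqref{eq:update} is inactive in these rounds, and after them $w$ has spread at most $(3/4)^k$. If $\bar w^{(k)}$ is the mean at that point, then $|\bar w^{(k)}-\bar b|\le25\eta$. Whatever happens in later rounds, every result is within $|\bar w^{(k)}-\bar b|+5(3/4)^k$ of $\bar b$.
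\end{lemma}

\begin{proof}
Assume inductively that the spread before round $r$ is at most $8q_r$. Then $|z_j-z_i|\le8$, so $z_j-z_i$ is the unique $u\in[-8,8]$ with $z_j\equiv z_i+u\pmod{17}$. Put $\mu_i=\bar z_{-i}-z_i$. Then $|\mu_i|\le8$ and $\sum_i\mu_i=0$. Since $\sum_uu=0$, the offset $\alpha_i$ cancels in $F_i$. Since $\sum_u|u|=72$,
\[
 |F_i/\theta-\mu_i|\le72\eta,\qquad |(Y_i^+-Y_i^-)/\theta-1|\le2\eta.
\]
The quotient in \eqref{eq:update} is therefore $\mu_i+e_i$, where $|e_i|\le88\eta/(1-2\eta)\le100\eta\le1$. It is not altered by the projection.

Write $w_i=q_r(z_i+\phi_i)$ with $0\le\phi_i<1$. The new value is
\[
 q_r\Bigl(\frac{z_i+\bar z_{-i}}2+\phi_i+\frac{e_i}2\Bigr).
\]
The three terms in brackets have spreads at most $4$, $1$ and $1$. The new spread is thus at most $6q_r=8q_{r+1}$, which completes the induction. The mean moves by at most $50q_r\eta$, and $\sum_rq_r=1/2$.

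Finally, any round $r$ moves each $w_i$ by at most $9q_r/2<(3/4)^{r-1}$. The rounds after the $k$th contribute at most $4(3/4)^k$. Projection onto $[0,1]$ cannot increase the distance from $\bar b$.
\end{proof}

\subsection{Concentration}

We generate the execution from three independent sources: the sequence of initiators, the private coins and a table. For each agent and each position in its program (epoch, part of the epoch and offset), the table holds an independent pair consisting of a uniform responder among the other agents and an error. An initiation uses the entry for the initiator's current position. That position is determined by the past, and no entry is used twice, so this construction gives the correct law.

The \emph{ideal} version of a poll uses the same entries but pretends that every responder is in the initiator's slot. It depends only on the polled bits and the poll's own entries. If the first $\ell$ rounds of the real poll are aligned, the two versions agree on these rounds.

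\begin{lemma}[Poll accuracy]\label{lem:poll}
Let $10^4\ell^3/\theta^2\le B\le K$. Outside an event of probability at most $40n\ell e^{-2\ell}$, the following holds. If the first $\ell$ rounds of the poll are aligned, then every result is within $120\,\theta^{-1}\sqrt{\ell/(nB)}$ of $\bar b$.
\end{lemma}

\begin{proof}
Consider round $r\le\ell$ of the ideal poll. Put $L=L_r$ and
\[
 \eta_r=\theta^{-1}\sqrt{\ell/L}\le r\theta^{-1}\sqrt{\ell/B}\le1/100.
\]
Condition on the polled bits and the earlier rounds, and assume that those rounds were $1/100$-accurate. The $19nL$ readings of round $r$ are independent. By \eqref{eq:mcd}, the round is $\eta_r$-accurate except with probability $38ne^{-2\ell}$.

To bound the movement of the mean more sharply, put $G_i=1/\max\{Y_i^+-Y_i^-,\theta/2\}$. In an $\eta_r$-accurate round, $\sum_iw_i$ changes by $(q_r/2)\sum_iG_iF_i$. Decompose
\[
 \sum_iG_iF_i=\theta\sum_iG_i\mu_i+\sum_iG_i(F_i-\theta\mu_i).
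\]
The $G_i$ are identically distributed and $\sum_i\mu_i=0$, so the first term has mean zero. It depends on $2nL$ pilot readings, each of which can change it by at most $8\theta\cdot4/(\theta^2L)=32/(\theta L)$. Given the pilots, the second term has mean zero because $\E F_i=\theta\mu_i$. It depends on $17nL$ readings, each of which can change it by at most $16/(\theta L)$. By \eqref{eq:mcd}, except with probability $4e^{-2\ell}$,
\[
 \Bigl|\sum_iG_iF_i\Bigr|\le(46+66)\,\eta_r\sqrt n.
\]
The mean then moves by at most $7(3/4)^{r-1}\eta_r/\sqrt n$.

Take a union bound over $r\le\ell$. Since $\sum_rr(3/4)^{r-1}=16$, we obtain
\[
 |\bar w^{(\ell)}-\bar b|\le112\,\theta^{-1}\sqrt{\ell/(nB)}.
\]
Also $5(3/4)^\ell\le5/\sqrt{nK}\le5/\sqrt{nB}$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\section{Alignment without a common clock}\label{app:align}

\begin{lemma}[Alignment]\label{lem:align}
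There is an absolute constant $C$ such that the following holds whenever $H\ge1$ is an integer and $K/H\ge C\ell^6/\theta^2$. Except with probability $O(n^3K^2m^2e^{-2\ell})$, all agents finish epoch $m$ by interaction $t_m$, and the first $\ell$ rounds of the polls in blocks $1,\dots,H$ are aligned.
\end{lemma}

\begin{proof}
By \eqref{eq:bern} and a union bound, except with probability $2n(t_m+1)^2e^{-2\ell}$,
\begin{equation}\label{eq:regular}
 |c_i(t')-c_i(t)-u|\le2\sqrt{u\ell}+2\ell,\qquad u=(t'-t)/n,
\end{equation}
for all $i$ and all $0\le t\le t'\le t_m$. Fix an initiator sequence with this property. Then $c_i(t_m)\ge E_m$ for every $i$. If an agent makes $v$ initiations in a period of parallel length $u$, then \eqref{eq:regular} gives $u\le2v+8\ell$, and hence
\begin{equation}\label{eq:duration}
 u=v+O(\sqrt{v\ell}+\ell).
\end{equation}

Let $\Delta_h$ be the spread of the parallel times at which the agents enter block $h$. We prove by induction that
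\begin{equation}\label{eq:Delta}
 \Delta_h\le C_1\ell\,\theta^{-1}\sqrt{K/h}.
\end{equation}
Here $C_1$ is a large absolute constant, and $C$ is chosen large in terms of $C_1$. The implicit constants below depend on neither. For $h=1$, \eqref{eq:duration} gives $\Delta_1=O(\sqrt{E_m\ell})=O(\ell\sqrt K)$.

Consider block $h\le H$. Write $B=B_h$ and $\omega=\sqrt{B\ell}/\theta$. Let $s_i$ be the time at which agent $i$ enters the block, and put $\delta_i=s_i-\bar s_{-i}$. By the choice of $C$, both $\Delta_h$ and $\omega$ are at most an arbitrarily small constant multiple of $B/\ell^2$.

By \eqref{eq:duration}, agent $i$ reaches offset $u$ of the block at time $s_i+u+O(\omega)$. When it takes its beacon reading at offset $u\in[B,5B)$, agent $j$ is therefore also in the beacon, at offset $u+s_i-s_j+O(\omega)$. Consequently, agent $j$ displays 0 at all readings in $\Sigma_0$ and 1 at all readings in $\Sigma_1$. It displays 1 at $B+s_i-s_j+O(\omega)$ of the readings in $\Sigma_*$.

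As long as the induction has succeeded, the times $s_i$ depend only on the initiator sequence and the entries of earlier beacons of this epoch. Given these, the present beacon readings are independent, and the three sums have means
\[
 \E\Sigma_0=\alpha B,\qquad \E\Sigma_1=(\alpha+\theta)B,\qquad
 \E\Sigma_*=2\alpha B+\theta\bigl(B+\delta_i+O(\omega)\bigr).
\]
By \eqref{eq:mcd}, all $3n$ sums are within $\sqrt{2B\ell}=O(\theta\omega)$ of their means, except with probability $6ne^{-2\ell}$. Since $|\delta_i|\le B$, formula \eqref{eq:lag} then gives $\hat\delta_i=\delta_i+O(\omega)$.

It follows that agent $i$ reaches offset $u$ of the poll at time
\[
 \frac{s_i+\bar s_{-i}}2+7B+u+O(\omega).
\]
The first term has spread at most $\Delta_h/2$. The slots in the first $\ell$ rounds have width at least $B/\ell^2$, which exceeds $\Delta_h/2+O(\omega)$, so they are aligned. Taking $u$ to be the length of the poll gives
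\[
 \Delta_{h+1}\le\Delta_h/2+O\bigl(\theta^{-1}\sqrt{\ell K/h}\bigr).
\]
Since $\frac12\sqrt{(h+1)/h}\le1/\sqrt2$, this proves \eqref{eq:Delta} for $h+1$ when $C_1$ is large. A union bound over at most $K$ beacons finishes the proof.
\end{proof}

\section{Convergence and rate proofs}\label{app:epoch}

\subsection{Size tests}

\begin{lemma}[Rejection of false sizes]\label{lem:size}
Let $m$ be sufficiently large in terms of $\lambda$. With probability at least $1-(nK)^{-\lambda-1}$, for every positive integer $N<n$ with $N\le K$, there is a size test whose true fraction $f$ of ones satisfies $\|Nf\|>1/50$.
\end{lemma}

\begin{proof}
Put $N'=\min\{N,n-N\}$. Since $nf$ is an integer, $\|Nf\|=\|N'f\|$. Choose $j\in\{2,\dots,m+2\}$ with $\mu:=N'2^{-j}\in(1/8,1/4]$. For a test of bias $2^{-j}$, the variable $X=N'f$ has mean $\mu$ and
\[
 \Var X\le\mu N'/n\le\min\{\mu/2,\ K/(4n)\}.
\]
Every real $y$ satisfies $\|y\|\ge y(1-y)$. Hence $\E\|X\|\ge\mu/2-\mu^2\ge3/64$. As $\|X\|\le1/2$, it follows that $\Pp(\|X\|>1/50)\ge1/20$. Moreover, $\|X\|\le1/50$ forces $|X-\mu|\ge1/10$, which has probability at most $25K/n$ by Chebyshev's inequality.

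There are $m^2$ independent tests of this bias. The total failure probability is therefore at most $K\min\{19/20,25K/n\}^{m^2}$. If $n\le K^3$, use the first term of the minimum and $nK\le2^{4m}$. If $n>K^3$ and $K\ge25$, the bound is at most $n^{(1-m^2)/3}$. In both cases it is at most $(nK)^{-\lambda-1}$ for large $m$.
\end{proof}

\subsection{One epoch}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Apply Lemma~\ref{lem:align} with $H=h_0+D$, Lemma~\ref{lem:poll} to blocks $1,\dots,H$, and Lemma~\ref{lem:size}. Their hypotheses follow from \eqref{eq:cond1} when $C$ is large. Since $e^{-2\ell}\le(nK)^{-2\lambda-4}$, the total failure probability is at most $(nK)^{-\lambda}$. Assume that no failure occurs.

Every test result then has error at most $\rho$. The result for digit $d\le D$ has error at most $\rho\sqrt{(h_0+d)/h_0}\le\rho\sqrt{1+d}$. By Lemma~\ref{lem:size}, every agent rejects every candidate $N<n$ with $N\rho\le1/100$. There are two cases.

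If $n\rho\le1/100$, then $n\le K$, and the candidate $n$ passes all tests. So $\hat n_i=n$ for every $i$. The true digit means are multiples of $1/n$, so rounding at most doubles each error.

If $n\rho>1/100$, then $\hat n_i$ is either undefined or greater than $1/(100\rho)$. Rounding therefore moves a result by at most $50\rho$.

In either case, $f_{i,d}$ has error at most $51\rho\sqrt{1+d}$ for $d\le D$. All later values $f_{i,d}$ lie in $[0,1]$. Since $m\ge\max_i|a_i|$, no input is altered by the projection, and $\bar a=-m+2m\sum_{d\ge1}2^{-d}\bar b_d$, where $\bar b_d$ is the mean of digit $d$. Compare this with \eqref{eq:output} and use $\sum_d2^{-d}\sqrt{1+d}\le2$. This gives the first bound.

Under \eqref{eq:cond2} we are in the first case, and each of the first $D$ digit results has error below $1/(2n)$. These results are rounded to their exact values, which gives the second bound.
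\end{proof}

\subsection{All epochs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda\ge1$. For fixed $n$ we have $\ell=O(m)$. If $c_1=c_1(n,\theta,\lambda)>0$ is small, then $D=\lfloor c_12^m/m^6\rfloor$ satisfies \eqref{eq:cond1} and \eqref{eq:cond2} for all large $m$. With probability at least $1-2(n2^m)^{-\lambda}$, the conclusion of Lemma~\ref{lem:epoch} then holds for every epoch from $m$ onwards.

On that event, for $t_m\le t<t_{m+1}$, every label is the output of an epoch numbered at least $m$. Its error is at most $\exp(-c_22^m/m^6)$. In this range $T=\Theta(m2^m)$, so the error is at most $\exp(-cT/\ln^7T)$. Taking $\lambda=1$ and applying the Borel--Cantelli lemma proves the assertion holding with probability 1.

An agent completes at most $\log_2t$ epochs in $t\ge1$ interactions, so its error is always $O(\ln t)$ for large $t$. The exceptional event has probability $O((T/\ln T)^{-\lambda})$. Since $\lambda$ is arbitrary, the mean-square bound follows.
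\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In epoch $m$ take $D=\lceil\log_2(4m/\varepsilon)\rceil$, so that $2m2^{-D}\le\varepsilon/2$. By \eqref{eq:W}, either $\ln(1/\varepsilon)\le W$ or $\varepsilon^{-2}\le nW$. Hence $h_0+D=O(W\ell^3)$. Suppose that $m\ge A$ and
\begin{equation}\label{eq:big}
 K\ge C'\theta^{-2}W\ell^9,
\end{equation}
with $C'$ large. Then \eqref{eq:cond1} holds.

If $W=1+n\ln(1/\varepsilon)$, then $n(h_0+D)=O(W\ell^3)$, so \eqref{eq:cond2} holds as well. Otherwise $W\ge1/(n\varepsilon^2)$, and $204m\rho=O(\theta^{-1}\ell^3/\sqrt{nK})$ is at most $\varepsilon/2$. In both cases Lemma~\ref{lem:epoch} bounds the output errors by $\varepsilon$.

Since $\ell=O(\ln(nK))$, these conditions hold for all $m\ge m_1$, where $2^{m_1}=O(\theta^{-2}W\ln^9(nW/\theta))$. The total failure probability is at most $\sum_{m\ge m_1}(n2^m)^{-\lambda}\le n^{-\lambda}$. Outside the failure event, all labels are accurate from parallel time $2E_{m_1}=O(m_12^{m_1})$ onwards.
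\end{proof}

\section{Proofs for label messages}\label{app:labels}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
We simplify Poll-Average. Epoch $m$ consists of $m$ polls, one for each of the digits $b_{i,1},\dots,b_{i,m}$. Each poll has $m$ rounds, and all slots have width $2^m$. There are no beacons, pauses or size tests. Each result is rounded to a nearest fraction in $[0,1]$ with denominator at most $m$. The output is \eqref{eq:output}, summed over $d\le m$. All sums can be accumulated in $O(1)$ registers.

Let $o_i$ be the previous output of agent $i$, with $o_i=a_i$ in the first epoch. Put $\gamma_m=\min\{1,m^62^{-m/2}\}$. To display a bit $b$ in epoch $m$, the agent sets its label to $o_i+\gamma_mb$. A reading is now the received value divided by $\gamma_m$.

With probability 1, $\max_i|c_i(t)-t/n|\le t^{2/3}$ for all large $t$, by \eqref{eq:bern} and Borel--Cantelli. Epoch $m$ takes place at times $t=\Theta(m^22^m)$, when the counters differ by $o(2^m)$. Hence all slots of all late epochs are aligned. Alignment depends only on the initiator sequence. Condition on that sequence, and consider a late epoch whose slots are aligned.

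All the values $o_j$ are fixed before the first reading of the epoch, and $|o_j|\le m$. In a slot with displayed bits $b$, and given the earlier slots, the readings of agent $i$ are independent. They have mean $\bar o_{-i}/\gamma_m+\bar b_{-i}$ and variance $O(m^2/\gamma_m^2)$. Each slot mean thus has variance $O(m^{-10})$. Apply Chebyshev's inequality to the $19nm^2$ slot means. Except with probability $O(m^{-2})$, every round is $m^{-3}$-accurate, with $\theta=1$ and $\alpha_i=\bar o_{-i}/\gamma_m$. By Borel--Cantelli, this holds in all late epochs.

By Lemma~\ref{lem:round}, each result then has error at most $25m^{-3}+5(3/4)^m<1/(2m^2)$. Distinct fractions with denominators at most $m$ differ by at least $1/m^2$. Once $m\ge n$, rounding therefore recovers all $m$ digit means exactly. Once also $m\ge\max_i|a_i|$, the outputs have error at most $2m2^{-m}$. In epoch $m$ the labels are thus within $O(\gamma_m)$ of $\bar a$, and $\gamma_m=O(T^{-1/2}\ln^7T)$.
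\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:labels}]
Suppose that such a protocol exists. For $\mu\in[0,1/n]$, give agent 1 the input $n\mu$ and all others the input 0, so that $\bar a=\mu$. Let $P_\mu$ be the joint law of the schedule, the random bits and all received values. Let $Q_\mu$ be the law obtained by making the received values independent $N(\mu,\sigma^2)$ variables.

Let $d_k$ be the $k$th message minus $\mu$, and $\xi_k$ its error. The likelihood ratio $Z_t$ of $P_\mu$ to $Q_\mu$ after $t$ interactions satisfies
\[
 \ln Z_t=\sigma^{-2}\sum_{k\le2t}\bigl(d_k\xi_k+d_k^2/2\bigr).
\]
Under $P_\mu$ we have $\sum_kd_k^2<\infty$ with probability 1, because $\zeta>1/2$. The martingale $\sum_kd_k\xi_k$ then has summable conditional variances and converges. So there is $M=M(\mu)$ with $P_\mu(\sup_tZ_t\le M)\ge1/2$.

Fix $\zeta'\in(1/2,\zeta)$ and let $A_{t,\mu}=\{|x_n(t)-\mu|\le t^{-\zeta'}\}$. Since $P_\mu(A_{t,\mu})\to1$, we obtain $\liminf_tQ_\mu(A_{t,\mu})\ge1/(2M)$. By Fatou's lemma, $\int_0^{1/n}Q_\mu(A_{t,\mu})\,d\mu$ does not tend to zero.

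However, $x_n(t)$ is the same function of the schedule, bits and received values for every $\mu$. Let $g_\mu$ be the density of $2t$ independent $N(\mu,\sigma^2)$ variables. Integrating first over $\mu$ gives
\[
 \int_0^{1/n}Q_\mu(A_{t,\mu})\,d\mu
 \le2t^{-\zeta'}\int\sup_{0\le\mu\le1/n}g_\mu(y)\,dy
 =2t^{-\zeta'}\Bigl(1+\frac1n\sqrt{\frac{t}{\pi\sigma^2}}\Bigr),
\]
where the last integral is evaluated by passing to the sample mean. The right-hand side tends to zero, a contradiction.
\end{proof}

\section{Lower-bound proof}\label{app:lower}

\subsection{Rearranging the schedule}

A \emph{layer} is a pair $(U,V)$ of disjoint nonempty sets of agents with $|U|=|V|$.

\begin{lemma}[Layer decomposition]\label{lem:layers}
There is a random variable $\mathcal C$, defined from the first $t$ selected pairs and auxiliary randomness, that determines layers $(U_1,V_1),\dots,(U_J,V_J)$ with the following properties.
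\begin{enumerate}
\item[(a)] The interactions can be reordered, preserving the order at each agent, into $J$ consecutive perfect matchings. The $k$th matches the initiators $U_k$ with the responders $V_k$.
\item[(b)] Given $\mathcal C$, these matchings are independent and uniform.
\item[(c)] Every agent $i$ satisfies $\E\sum_{k:\,i\in U_k\cup V_k}|U_k|^{-1}=O((1+T)\ln^3n/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $n\le12$, make each interaction a layer. Otherwise cut the schedule into $O(1+T)$ independent segments, each with at most $(n-1)/12$ interactions. We treat the segments separately. View a segment as a multigraph on the agents, with edges ordered by time.

\emph{Construction.} Reveal every interaction in a component that contains a cycle, together with its position in the segment. A repeated pair counts as a cycle. Each revealed interaction is a layer by itself.

Root each remaining tree at a uniformly chosen vertex. The \emph{branch} of an edge consists of that edge and all edges below it. Assign integer \emph{levels} to the edges so that the root's first edge has level 0 and successive edges at any agent have successive levels. On a tree this determines the levels uniquely. The \emph{mark} of an edge records four things: its level, the size of its branch, its rank in time within its branch, and whether its upper endpoint is the initiator. An agent's \emph{card} lists the marks of its edges in time order and indicates which edge, if any, leads to its parent. Let $\mathcal C$ consist of the revealed interactions and the cards.

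An agent has at most one edge at each level. The edges with a given mark therefore form a matching, whose initiator and responder sets can be read from the cards. These sets form a layer. List the revealed interactions in their original order, followed by these layers in order of level. This proves (a).

\emph{Uniformity.} Fix $\mathcal C$ and choose any perfect matching in each layer. Each non-root agent gets exactly one parent. On every card, the size recorded for the parent edge is one more than the sum of the other recorded sizes. The resulting graph is therefore a rooted forest whose branches have the recorded sizes. The size of each tree is determined by its root's card.

Count the time orders of this forest that reproduce the cards, working upwards from the leaves. Consider an edge with lower endpoint $v$. An order of its branch consists of orders of the branches below $v$, together with a pattern interleaving them with each other and with the edge. Suppose that each edge from $v$ to a child has its recorded rank in its own branch. The remaining requirements at $v$ are the order of the edges at $v$ and the rank of its parent edge. They depend only on the pattern, and the number of admissible patterns depends only on the card of $v$.

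The same holds at a root. The trees are then interleaved freely in the positions not occupied by revealed interactions. The recorded levels are correct automatically, since their defining conditions can be checked on individual cards.

The number of orders is thus the same for every choice of matchings. All schedules are equally likely, and the probability of the chosen roots depends only on the tree sizes. This proves (b).

\emph{Number of layers.} The construction is symmetric in the agents, so the expectation in (c) equals $2\E J/n$. By Cayley's formula, the expected number of subtrees with $v$ vertices in a segment is at most
\[
 \binom nv v^{v-2}(6n)^{-(v-1)}\le\frac{en}{v^2}\,2^{1-v}.
\]
If the largest tree component has $R$ edges, then $\Pp(R\ge r)\le en2^{-r}$. There are at most $4R^3$ marks, and $\E R^3=O(\ln^3n)$.

Now consider a component with $v$ vertices and $v-1+x$ edges, where $x\ge1$. It has at most $vx$ edges, and it contains at least $x$ pairs consisting of a spanning tree and one further edge. The expected number of such pairs on $v$ vertices is at most $(en/v^2)2^{1-v}\cdot v^2/(12n)$. Multiplying by $v$ and summing shows that the expected number of revealed interactions per segment is $O(1)$. This proves (c).
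\end{proof}

\subsection{Hiding one message in a matching}

\begin{lemma}[One layer]\label{lem:hide}
Let $\sigma\ge1$. Suppose that two sets of $b$ agents are matched uniformly and exchange fixed messages in $[0,1]$, with independent $N(0,\sigma^2)$ errors. Changing one agent's message changes the joint law of the $2b$ received values by divergence $O(1/(\sigma^2b))$.
\end{lemma}

\begin{proof}
Let $\varphi_v$ be the $N(v,\sigma^2)$ density. Write $\min_{0\le v\le1}\varphi_v=\beta g$, where $g$ is a probability density. Then $\beta=\Pp(|N(0,\sigma^2)|\ge1/2)\ge1/2$. For $v,v'\in[0,1]$,
\[
 \varphi_v(y)/\varphi_{v'}(y)\le\Lambda(y):=\exp\bigl((|y|+1)/\sigma^2\bigr).
\]

Call the agent whose message changes the \emph{source}. For each of the $b-1$ pairs without the source, the two received values have joint density at least $\beta^2g\otimes g$. We may therefore declare these pairs \emph{blank} independently with probability $\beta^2$. A blank pair draws both values from $g$, and any other pair draws them from the residual law.

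Reveal the non-blank pairs without the source, together with their received values. Also reveal all values received on the source's side, and write $y$ for the source's own. The law of this information does not depend on the source's message. By data processing and the chain rule, it suffices to bound the expected conditional divergence of the remaining values.

There remain $N$ agents on the opposite side, where $N-1$ is binomial with parameters $b-1$ and $\beta^2$. If agent $i$ among them sends $u_i$, it is the source's partner with conditional probability $p_i\propto\varphi_{u_i}(y)$. Hence $\sum_ip_i^2\le\max_ip_i\le\Lambda(y)/N$.

When the source sends $v$, the $N$ remaining values $y_i$ have density $\sum_ip_ir_v(y_i)$ with respect to $g^{\otimes N}$, where $r_v=\varphi_v/g\in[\beta,\beta\Lambda]$. Since $\int(r_v-r_{v'})g=0$, the cross terms vanish in the $\chi^2$-divergence between messages $v$ and $v'$. It is therefore at most
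\[
 \frac1\beta\sum_ip_i^2\int(r_v-r_{v'})^2g
 \le\frac{\Lambda(y)}N\int(\Lambda-1)^2\varphi_0.
\]
For a standard normal $Z$ and $\sigma\ge1$, we have $\Lambda(\sigma Z)-1\le e^{|Z|+1}/\sigma$. The last integral is thus $O(\sigma^{-2})$. Given the matching and the blanks, $\E\Lambda(y)\le\E e^{|Z|+2}$. Finally, $\E[1/N]\le1/(\beta^2b)$. Combining these bounds proves the lemma.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Condition on $\mathcal C$ and the protocol's random bits, whose laws do not depend on the inputs. Execute the interactions layer by layer. By Lemma~\ref{lem:layers}(a) and the absence of a global clock, this leaves every agent's local history unchanged.

Record all received values. Given the records of earlier layers, all messages in the next layer are fixed. They agree under the two input vectors, except possibly for the message of the agent whose input was changed. By Lemma~\ref{lem:layers}(b), the next matching is still uniform. Layer $k$ therefore contributes divergence $O(1/(\sigma^2|U_k|))$ if it contains that agent, by Lemma~\ref{lem:hide}, and zero otherwise.

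The chain rule and Lemma~\ref{lem:layers}(c) bound the total divergence by $\kappa$. Any other agent's label is the same function of $\mathcal C$, the random bits and the records under both input vectors. Data processing completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Agent $n$ has input 0 throughout. If two input vectors have means more than $2\varepsilon$ apart, the corresponding laws of $x_n(t)$ have total variation distance at least $1/3$.

First give all other agents input 0, or all of them input 1. Condition on the schedule and the random bits. Given its earlier observations, each value received by agent $n$ is a mixture of laws $N(v,\sigma^2)$ with $v\in[0,1]$. By convexity, it contributes divergence at most $1/(2\sigma^2)$. The agent receives $2T$ values on average, so Pinsker's inequality gives $T\ge2\sigma^2/9$. In particular, $1+T\le6T$.

Next put $s=\lfloor2\varepsilon n\rfloor+1\le n-1$. Starting from the zero vector, change $s$ inputs to 1, one at a time. Lemma~\ref{lem:influence}, Pinsker's inequality and the triangle inequality give $1/3\le s\sqrt{\kappa/2}$. Since $s\le3\max\{1,\varepsilon n\}$,
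\[
 T=\Omega\Bigl(\frac{\sigma^2}{\ln^3n}\min\Bigl\{n,\frac1{n\varepsilon^2}\Bigr\}\Bigr).
\]
If $\varepsilon\ge n^{-8}$, this is $\Omega(\sigma^2(W-1)/\ln^4n)$.

If $\varepsilon<n^{-8}$, let the input of agent 1 range over the multiples of $3n\varepsilon$ in $[0,1]$, and set all other inputs to 0. There are $M\ge\varepsilon^{-7/8}/3$ choices, and $x_n(t)$ identifies each with probability at least $2/3$. Lemma~\ref{lem:influence} and Fano's inequality give
\[
 \kappa\ge\tfrac23\ln M-\ln2\ge\tfrac14\ln(1/\varepsilon).
\]
Hence $T=\Omega(\sigma^2n\ln(1/\varepsilon)/\ln^3n)$, which again is $\Omega(\sigma^2(W-1)/\ln^4n)$. In both cases, combining this with $T\ge2\sigma^2/9$ proves the theorem.
\end{proof}

\end{document}
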